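\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{informal}{Theorem (informal)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Mbar}{\overline{M}}
\newcommand{\Mstar}{M^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hel}{D^2_{\mathsf H}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Risk}{\mathbf{Risk}^\star}
\newcommand{\Est}{\mathbf{Est}}
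\newcommand{\one}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator*{\avg}{avg}

\title{Tight Guarantees for Reinforcement Learning with Resets:\\
A Decision-Estimation Coefficient without Model Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which function classes make reinforcement learning sample-efficient when the simulator can be reset to any state already seen? Several sufficient conditions are known. We give a condition that is both necessary and sufficient, for every finite class $\cQ$ of value functions and under realizability alone. It is a variant of the constrained Decision-Estimation Coefficient of \citet{fgh}, in which a discrepancy at a state counts only if the alternative model can reach that state.
\begin{itemize}
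\item The coefficient determines the minimax risk at horizon $H$, up to a factor $\widetilde O(H^2\log|\cQ|)$ in the number $T$ of simulator calls and an additive term of order $T^{-1/2}$.
\item The cost of model estimation, which is the gap left by that work and is unbounded here, is replaced by $\log|\cQ|$. No completeness, coverage or regularity condition is needed.
\item The algorithm stores only the states on its current path, while the lower bound allows arbitrary resets.
\end{itemize}
These results allow distinct states to have the same features. When the features identify the state, an explicit Bellman recursion determines the sample complexity up to a square and polynomial factors in $H$ and $\log|\cQ|$. The theory also covers actor-critic classes and finite model classes. We show that it does not extend to Bellman completeness.
\end{abstract}

\section{Introduction}

Most reinforcement learning is done in simulators, and most simulators can save and restore their state. This ability can reduce sample complexity exponentially. With a linear optimal value function $Q^\star$ and a constant action gap, polynomially many samples suffice with resets \citep{li21}, while exponentially many are needed without them \citep{wang21}. Resets do not always help enough: without the gap, the problem is exponentially hard even with a simulator \citep{weisz21a}. Further sufficient conditions have been found \citep{weisz21b,mhammedi24}, but to our knowledge there is no criterion that says whether a given class of value functions can be learned.

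For episodic interaction, the closest thing to such a criterion is the Decision-Estimation Coefficient (DEC) of \citet{foster21}. \citet{fgh} showed that its constrained form gives upper and lower bounds that differ only by the cost of estimating the model, and they left the role of this cost as their main open question. The question matters most for value function approximation. A small class of value functions is consistent with an enormous class of models, and the purpose of the approximation is to avoid learning the model.

We give a DEC for learning with resets, and prove that its estimation cost is governed by the size of the value function class.

\subsection{Reinforcement Learning with Resets}

Fix a horizon $H$, a finite action set $\cA$, and disjoint finite sets of \emph{features} $\cX_1=\{x_1\},\cX_2,\dots,\cX_{H+1}$. Layer $H+1$ is terminal. For $x\in\cX_h$ with $h\le H$ and $a\in\cA$, there is a known finite nonempty set $\cY(x,a)\subset[0,1]\times\cX_{h+1}$ of \emph{outcomes} $y=(r,x')$. Rewards along any chain of outcomes sum to at most $1$. The default is $\cY(x,a)=\{0,1/H\}\times\cX_{h+1}$, which covers rewards in $[0,1/H]$ by randomized rounding. The sizes of these sets do not enter our bounds.

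Many states may have the same feature. A \emph{state} is a pair $s=(x,\xi)$, where the \emph{tag} $\xi\in\mathbb N$ stands for everything that the function class ignores. Layer $1$ has the single state $s_1$. A Markov decision process (MDP) $M$ assigns to each nonterminal pair $(s,a)$ a finitely supported law $M(s,a)$ for the reward and next state. We write $M^\flat(s,a)\in\Delta(\cY(x,a))$ for this law with the tag removed. The optimal value from $s_1$ is $V^M$. The finite set of states that some policy reaches with positive probability is $\Reach(M)$.

The learner starts with a checkpoint of $s_1$. In each round $t=1,\dots,T$:
\begin{enumerate}
\item It makes a \emph{query}, by choosing a state $s$ for which it holds a checkpoint and an action $a$.
\item The simulator draws $(r,s')\sim\Mstar(s,a)$. The learner sees $r$ and the feature of $s'$, and receives a checkpoint of $s'$.
\end{enumerate}
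It then outputs $\widehat\pi\in\Pi$, where $\Pi$ is the set of randomized policies that act on the history $\tau=(x_1,a_1,r_1,\dots,x_h)$. With $f^M(\pi)$ the expected return of $\pi$ in $M$, the \emph{risk} is $V^{\Mstar}-f^{\Mstar}(\widehat\pi)$. The minimax expected risk over a class $\cM$ is $\Risk(\cM,T)$. Hiding the tags is only a convenience: the minimax risk is the same when states are fully observed (Proposition~\ref{prop:tags}).

Prior knowledge is a finite set $\Phi$ of \emph{hypotheses}. A hypothesis $\phi$ specifies a nonempty closed convex set $C_\phi(x,a)\subseteq\Delta(\cY(x,a))$ for each $(x,a)$. Let $\cM_\phi$ be the set of MDPs with $M^\flat(s,a)\in C_\phi(x,a)$ for all $s=(x,\xi)$ and $a$.

\begin{assumption}[Realizability]\label{ass:real}
We have $\Mstar\in\cM:=\bigcup_{\phi\in\Phi}\cM_\phi$. For each $\phi$, all MDPs in $\cM_\phi$ have the same optimal value $v_\phi$.
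\end{assumption}

The assumption is in force throughout. It covers the following settings, where we discard candidates that no MDP realizes.
\begin{itemize}
\item \textbf{Value functions.} For a finite class $\cQ$, take $\Phi=\cQ$ and
\[
C_Q(x,a)=\{P:\ \E_P[r+V_Q(x')]=Q(x,a)\},
\]
where $V_Q(x)=\max_aQ(x,a)$, and $V_Q=0$ on the terminal layer. Then $\cM$ is exactly the class of all MDPs with $Q^\star\in\cQ$.
\item \textbf{Actor-critic pairs.} For $\phi=(V,\pi)$, require $\E_P[r+V(x')]\le V(x)$, with equality when $a=\pi(x)$. This says that $V=V^\star$ and that $\pi$ is optimal.
\item \textbf{Models.} If every $C_\phi(x,a)$ is a singleton, then $\Phi$ is an arbitrary finite class of MDPs on the features. Tags have no effect on this learning problem.
\end{itemize}
Further convex knowledge about individual transitions, such as bounds on their densities, can be added to the sets $C_\phi$.

\subsection{Background: Constrained Decision-Estimation Coefficient}

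Let $\Hel(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. In the framework of \citet{fgh}, a round consists of running a policy $\pi$ and observing a sample from a law $M(\pi)$. Their PAC coefficient at a reference model $\Mbar$ is
\begin{equation}\label{eq:fgh}
\inf_{p,q\in\Delta(\Pi)}\ \sup_{M\in\cM}\Big\{V^M-\E_{\pi\sim p}f^M(\pi)\ \Big|\ \E_{\pi\sim q}\Hel\big(M(\pi),\Mbar(\pi)\big)\le\eps^2\Big\}.
\end{equation}
Its supremum over $\Mbar$ bounds the minimax risk from below at $\eps\approx T^{-1/2}$, and from above at $\eps\approx(\log|\cM|/T)^{1/2}$. One of their main findings is that $\Mbar$ must be allowed to lie outside $\cM$. We rely on such improper reference models throughout.

Two obstacles keep this theory from answering our question.
\begin{itemize}
\item Our class $\cM$ is infinite, and its models cannot be estimated at a cost independent of the number of states.
\item With resets, the available experiments depend on the states found so far. Treating an episode as the experiment ignores resets. Treating a query at an arbitrary state as the experiment ignores the cost of finding that state. Either choice can be wrong by an exponential factor (Example~\ref{ex:corridor}).
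\end{itemize}

\subsection{Reset Decision-Estimation Coefficient and Overview of Results}

For an arbitrary MDP $\Mbar$, define the \emph{Reset DEC}
\begin{equation}\label{eq:dec}
\dec_\eps(\cM,\Mbar)=\inf_{q}\sup_{M\in\cM}\Big\{V^M-\max_{\pi\in\Pi}f^{\Mbar}(\pi)\ \Big|\
\E_{(s,a)\sim q}\big[\one{s\in\Reach(M)}\,\Hel\big(M(s,a),\Mbar(s,a)\big)\big]\le\eps^2\Big\}.
\end{equation}
Here $q$ ranges over distributions on nonterminal pairs in $\Reach(\Mbar)\times\cA$, and an empty supremum is $0$. Set $\dec_\eps(\cM)=\sup_{\Mbar}\dec_\eps(\cM,\Mbar)$.

The objective is a difference of optimal values, as in the analysis of the greedy DEC in Appendix~D of \citet{fgh}. The essential change from \eqref{eq:fgh} is in the constraint. The design $q$ may use any state of $\Mbar$, however unlikely, but a model is not charged at states that it cannot reach. Neither query strategies nor occupancy measures appear in the constraint.

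\begin{informal}
For every finite set of hypotheses $\Phi$,
\[
\tfrac18\,\dec_{\underline\eps}(\cM)-\sqrt{H/T}\ \le\ \Risk(\cM,T)\ \le\ \dec_{\overline\eps}(\cM)+3\overline\eps,
\]
where $\underline\eps=\Theta(\sqrt{1/T})$ and $\overline\eps=\widetilde O(\sqrt{H^2\log(e|\Phi|)/T})$.
\end{informal}

In particular, suppose that $H$ and $\log|\cQ|$ are polynomially bounded. Then $Q^\star$-realizability permits learning with polynomially many queries if and only if the Reset DEC becomes small at an inverse-polynomial radius. Theorem~\ref{thm:explicit} turns this condition into a single pass of backward induction.

\subsection{Preliminaries}

For a closed convex set $C$, let $\Hel(P,C)=\min_{P'\in C}\Hel(P,P')$. This is convex and continuous in $P$, and is at most $2$. Total variation distance is at most $D_{\mathsf H}$. We write $\avg_{\phi\in G}$ for the uniform average over $G$, which is $0$ if $G$ is empty. By Kuhn's theorem, elements of $\Pi$ are equivalent to mixtures of the finitely many deterministic policies. Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $e^u$ with probability at most $e^{-u}$. The notation $\widetilde O$ hides logarithmic factors in the number of queries and the inverse failure probability.

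\subsection{Organization}

Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:structure} gives structural results, Section~\ref{sec:prior} discusses earlier work, and Section~\ref{sec:example} works through an example. Two facts about Hellinger distance are proved in Appendix~\ref{app}.

\section{Lower Bound}\label{sec:lower}

\subsection{Main Result}

\begin{theorem}[Main lower bound]\label{thm:lower}
For every $T\ge1$, with $\underline\eps=1/(24\sqrt T)$,
\[
\Risk(\cM,T)\ \ge\ \tfrac18\,\dec_{\underline\eps}(\cM)-\sqrt{H/T}.
\]
\end{theorem}

The next example shows how the indicator in \eqref{eq:dec} accounts for the cost of finding a state.

\begin{example}\label{ex:corridor}
Take $H\ge2$ and $n$ models, indexed by $\phi\in\{1,\dots,n\}$. At $s_1$, action $j\ge1$ pays $\one{j=\phi}$ and leads to an uninformative chain. Action $0$ enters a corridor with probability $p$. Each further step up to layer $H$ stays in the corridor with probability $p$, and all failures lead to the chain. The final transition of the corridor reveals $\phi$. There are no other rewards.

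One query suffices if arbitrary states can be queried. Without resets, order $\min\{n,p^{-(H-1)}\}$ episodes are needed. With resets, $O(\min\{n,H/p\})$ queries suffice.

Let $\Mbar$ have the dynamics of one of these models and zero rewards. Given $q$, choose $j\ge1$ with $q(s_1,j)\le1/n$. Let $M\in\cM_j$ agree with $\Mbar$ on the chain and use a new tag inside the corridor. Then $M$ cannot reach the corridor of $\Mbar$. It is charged only $2$ at $(s_1,j)$ and $2p$ at $(s_1,0)$. Hence $\dec_\eps(\cM)=1$ whenever $\eps^2\ge2/n+2p$, which is the correct threshold up to a factor of $H$.
\end{example}

\subsection{Proof of Lower Bound (Theorem~\ref{thm:lower})}

Given a learner, its \emph{extended experiment} consists of its $T$ queries, followed by $k=\lfloor T/H\rfloor$ episodes of $\widehat\pi$. We pad it with queries at $s_1$ to a total of $2T$.

\begin{lemma}\label{lem:test}
Let $M$ and $\Mbar$ be MDPs, and put $\bar v=\max_{\pi\in\Pi}f^{\Mbar}(\pi)$. Suppose that $V^M\ge\bar v+\Delta$ with $\Delta\ge7\sqrt{H/T}$. If the laws of the extended experiment under $M$ and $\Mbar$ are within total variation $1/4$, then the expected risk under $M$ is at least $\Delta/8$.
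\end{lemma}

\begin{proof}
Since $\Delta\le1$, we have $T\ge49H$, so $k\ge T/(2H)$ and $k\Delta^2\ge20$. Let $E$ be the event that the $k$ episodes have average return at least $\bar v+\Delta/2$. Given $\widehat\pi$, this average has variance at most $1/(4k)$. By Chebyshev's inequality,
\[
\mathbb P^{\Mbar}(E)\le\frac1{k\Delta^2},\qquad
\mathbb P^M(E^c)\le\mathbb P^M(\text{risk}>\Delta/4)+\frac4{k\Delta^2}.
\]
The two left-hand sides sum to at least $3/4$. Hence $\mathbb P^M(\text{risk}>\Delta/4)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The claim is trivial unless $\dec_{\underline\eps}(\cM)>7\sqrt{H/T}$. Take $\Delta$ strictly between these numbers, and take $\Mbar$ with $\dec_{\underline\eps}(\cM,\Mbar)>\Delta$. Fix a learner. Let $q$ be the law of a uniformly chosen query in its extended experiment under $\Mbar$. Some $M\in\cM$ satisfies the constraint in \eqref{eq:dec} for this $q$ and has objective value greater than $\Delta$.

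Let $M'$ agree with $M$ on $\Reach(M)$ and with $\Mbar$ elsewhere. A learner interacting with $M$ holds checkpoints only in $\Reach(M)$, so $M$ and $M'$ induce the same law. By Lemma~\ref{lem:chain},
\[
\Hel(\mathbb P^{\Mbar},\mathbb P^{M})\le18\cdot2T\cdot\E_q\Hel\big(M'(s,a),\Mbar(s,a)\big)\le36T\underline\eps^2=\tfrac1{16}.
\]
Lemma~\ref{lem:test} gives expected risk at least $\Delta/8$. Now let $\Delta$ increase to $\dec_{\underline\eps}(\cM)$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

The minimizing player in \eqref{eq:dec} knows $\Mbar$ and can sample from any design. The learner knows no model and must find its own states. We connect the two in three steps.
\begin{enumerate}
\item A small Reset DEC yields a policy that does well in every environment that reveals information slowly.
\item A one-step duality converts any shortfall in the value of this policy into evidence against hypotheses, at a rate that depends on the state.
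\item The learner runs the policy and repeats each transition a random number of times determined by this rate. In expectation, the evidence gained pays for the repetitions.
\end{enumerate}
Throughout this section, $\lambda\in(0,1]$ is a parameter.

\subsection{Decoys and Bets}

Fix $(x,a)$ and $G\subseteq\Phi$. Let $P$ be a law on pairs $(y,G')$ with $y\in\cY(x,a)$ and $G'\subseteq G$, and let $P^\flat$ be the law of $y$. Define
\[
\leak_{x,a,G}(P)=\avg_{\phi\in G}\Big[\Hel\big(P^\flat,C_\phi(x,a)\big)+P(\phi\notin G')\Big].
\]
Think of an environment that imitates all hypotheses in $G$. It pays for imperfect imitation, and it may abandon a hypothesis for the rest of the trajectory at a one-time cost.

\begin{definition}[Decoy]
A \emph{decoy} is an MDP $\Mbar$ with a set $G(s)\subseteq\Phi$ for each $s\in\Reach(\Mbar)$, such that:
\begin{enumerate}
\item the \emph{root set} $G(s_1)$ is nonempty, and $G(s')\subseteq G(s)$ whenever $s'$ can follow $s$;
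\item for each reachable nonterminal $s=(x,\xi)$ and each $a$, the law $P$ of $(y,G(s'))$ under $\Mbar(s,a)$ satisfies $\leak_{x,a,G(s)}(P)\le\lambda$.
\end{enumerate}
Let $\omega_\lambda$ be the supremum over decoys of $\min_{\phi\in G(s_1)}v_\phi-\max_{\pi\in\Pi}f^{\Mbar}(\pi)$.
\end{definition}

Any $\Mbar\in\cM_\phi$ with $G\equiv\{\phi\}$ is a decoy, so $\omega_\lambda\in[0,1]$. The next lemma identifies abandoning a hypothesis with leaving its reachable set.

\begin{lemma}\label{lem:decoy}
$\omega_\lambda\le\dec_{\sqrt{3\lambda}}(\cM)$.
\end{lemma}

\begin{proof}
Fix a decoy and a \emph{spare} tag that is not used in $\Reach(\Mbar)$. For $\phi\in G(s_1)$, put $S_\phi=\{s\in\Reach(\Mbar):\phi\in G(s)\}$. We construct $M_\phi\in\cM_\phi$.

Consider a nonterminal $s\in S_\phi$ and an action $a$. Draw $y$ from the point of $C_\phi(x,a)$ nearest to $\Mbar^\flat(s,a)$. Then draw a tag from its conditional law given $y$ under $\Mbar(s,a)$, using the spare tag if $y$ has probability zero there. The resulting law $P'$ satisfies
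\[
\Hel(P',\Mbar(s,a))=d:=\Hel\big(\Mbar^\flat(s,a),C_\phi(x,a)\big).
\]
Obtain $M_\phi(s,a)$ from $P'$ by giving the spare tag to every next state outside $S_\phi$. At states outside $S_\phi$, use any element of $C_\phi(x,a)$ and the spare tag. Then $\Reach(M_\phi)\cap\Reach(\Mbar)\subseteq S_\phi$.

For $s\in S_\phi$, let $E$ be the event $s'\notin S_\phi$, and let $m$ be its probability under $\Mbar(s,a)$. Split the sum defining $\Hel(P',\Mbar(s,a))$ as $d=d_E+d_{E^c}$. On $E$, the laws $M_\phi(s,a)$ and $\Mbar(s,a)$ have disjoint supports. Also $P'(E)\le2m+2d_E$. Therefore
\[
\Hel\big(M_\phi(s,a),\Mbar(s,a)\big)=d_{E^c}+m+P'(E)\le3(d+m).
\]
It follows that for every nonterminal $s\in\Reach(\Mbar)$ and every $a$,
\[
\avg_{\phi\in G(s_1)}\one{s\in\Reach(M_\phi)}\,\Hel\big(M_\phi(s,a),\Mbar(s,a)\big)\le3\lambda\,\frac{|G(s)|}{|G(s_1)|}\le3\lambda.
\]
So for every $q$, some $M_\phi$ with $\phi\in G(s_1)$ is feasible in \eqref{eq:dec} at radius $\sqrt{3\lambda}$.
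\end{proof}

The worst decoy for a fixed policy $\pi$ can be found by backward induction. For terminal histories $\tau$, set $W^\pi(\tau,G)=0$. Let $\tau$ end in a nonterminal $x$, and write $\tau ay$ for its extension by $a$ and $y=(r,x')$. Call a pair $(y,G')$ with $G'\subseteq G$ \emph{admissible} if $W^\pi(\tau ay,G')<\infty$. Define
\begin{equation}\label{eq:W}
W^\pi(\tau,a,G)=\min\Big\{\E_P\big[r+W^\pi(\tau ay,G')\big]\ :\ \leak_{x,a,G}(P)\le\lambda\Big\},
\end{equation}
where $P$ ranges over laws on admissible pairs and $\min\varnothing=\infty$. If \eqref{eq:W} is finite for \emph{every} action, put
\[
W^\pi(\tau,G)=\sum_a\pi(a\mid\tau)\,W^\pi(\tau,a,G).
\]
Otherwise put $W^\pi(\tau,G)=\infty$. Finite values lie in $[0,1]$. By induction $W^\pi(\tau,\varnothing)$ is finite, so admissible pairs always exist.

\begin{lemma}\label{lem:policy}
For each nonempty $G\subseteq\Phi$, some $\pi_G\in\Pi$ satisfies
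$W^{\pi_G}(x_1,G)\ge\min_{\phi\in G}v_\phi-\omega_\lambda$.
\end{lemma}

\begin{proof}
Denote the right-hand side by $u$. If $W^\pi(x_1,G)$ is finite, the minimizers in \eqref{eq:W} define a decoy with root set $G$, whose tags record the history and the current set. In this decoy, $\pi$ has value $W^\pi(x_1,G)$. It is therefore enough to find a policy with value at least $u$ in every decoy with root set $G$. If there is no such decoy, any policy works.

Two such decoys can be mixed. Relabel tags so that their reachable sets share only $s_1$, and mix their transitions at $s_1$. The result is a decoy because the leak is convex. Since policies do not see tags, their values mix linearly. Thus the vectors $(f^{\Mbar}(\pi))_\pi$, indexed by deterministic policies, form a convex set. Each vector has a coordinate that is at least $u$. By the minimax theorem, one mixture of deterministic policies has value at least $u$ against all of them.
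\end{proof}

A \emph{bet against} a set $C\subseteq\Delta(\cY)$ is a function $b:\cY\to[-1,1]$ with $\E_Pe^{b}\le1$ for all $P\in C$. The bets against $C$ form a compact convex set.

\begin{lemma}[One-step duality]\label{lem:dual}
Fix $\pi$, a history $\tau$ ending in a nonterminal $x$, an action $a$, a set $G$, and $\beta\ge0$. Let $w=W^\pi(\tau,a,G)$. There are $\rho\in[0,1]$ and bets $b_\phi$ against $C_\phi(x,a)$ such that every admissible $(y,G')$ satisfies
\begin{equation}\label{eq:dual}
4\avg_{\phi\in G}b_\phi(y)+\avg_{\phi\in G}\one{\phi\notin G'}+\rho\beta\big(r+W^\pi(\tau ay,G')-w\big)\ \ge\ (1-\rho)\lambda.
\end{equation}
If $w=\infty$, then $\rho=0$ and the third term is read as zero.
\end{lemma}

\begin{proof}
Take the difference of the two sides and average it under a law $P$ on admissible pairs. The result is linear in $P$ and affine in $(\rho,b)$, and both variables range over compact convex sets. By the minimax theorem, we may choose $(\rho,b)$ after seeing $P$.

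Lemma~\ref{lem:bet} gives bets for which the first two terms have total expectation at least $\leak_{x,a,G}(P)$. If this leak exceeds $\lambda$, take $\rho=0$. Otherwise $P$ is feasible in \eqref{eq:W}, so the third term has nonnegative expectation, and we take $\rho=1$. When $w=\infty$ only the first case occurs, and we apply the argument with $\rho$ fixed at $0$.
\end{proof}

\subsection{Algorithm and Upper Bound}

Fix a failure probability $\delta\in(0,1)$, and set
\[
L=\lceil\log(3T/\delta)\rceil,\qquad \Lambda=2+\log|\Phi|,\qquad \alpha=\sqrt\lambda,\qquad
\Est(T,\delta)=16HL(H+10L)\Lambda.
\]
Algorithm~\ref{alg} has three global variables: the set $G$ of surviving hypotheses, their scores $z_\phi$, and a policy $\pi$.

\begin{algorithm}[ht]
\caption{Split-and-Test}\label{alg}
\begin{algorithmic}[1]
\Procedure{Step}{$s,\tau,\beta$}
\State For each action $a$, get $\rho_a$ and $(b^a_\phi)_{\phi\in G}$ from Lemma~\ref{lem:dual}, applied to $(\pi,\tau,a,G,\beta)$.
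\State If some $\rho_a=0$, choose such an $a$. Otherwise draw $a$ with probability proportional to $\pi(a\mid\tau)/\rho_a$.
\State Query $(s,a)$, obtaining $y=(r,x')$ and a checkpoint of $s'$.
\State Set $z_\phi\gets\max\{0,z_\phi+b^a_\phi(y)\}$ for all $\phi\in G$. Remove from $G$ each $\phi$ with $z_\phi\ge L$.\label{line:score}
\State $R\gets r+\textsc{Rollout}(s',\tau ay,\rho_a\beta)$.
\State Draw $I\sim\mathrm{Ber}(\rho_a)$ and \Return $(I,R)$.
\EndProcedure
\Procedure{Rollout}{$s,\tau,\beta$}
\State If $s$ is terminal, \Return $0$.
\State Repeat $(I,R)\gets\textsc{Step}(s,\tau,\beta)$ until $I=1$, and \Return $R$.
\EndProcedure
\Procedure{Trial}{$v$}
\State $G\gets\{\phi:v_\phi\ge v\}$, $z\gets0$, $X\gets0$.
\While{$G\ne\varnothing$ and $X<L/\alpha$}
\State $\pi\gets\pi_G$, then $(I,R)\gets\textsc{Step}(s_1,x_1,\alpha)$.
\State If $I=1$, record $\pi$ and set $X\gets X+R-(v-\omega_\lambda-\alpha)$.
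\EndWhile
\State If $X\ge L/\alpha$, \Return the uniform mixture of the recorded policies. Otherwise \Return \textsf{reject}.
\EndProcedure
\end{algorithmic}
\end{algorithm}

A step is \emph{kept} if $I=1$ and \emph{discarded} otherwise. After a discarded step, the learner resets to $s$ and tries again, retaining the evidence it has gathered. Conditional on being kept, a step is an ordinary transition of $\pi$.

The outer loop is a bisection. Start with $[\ell,u]=[0,1]$ and an arbitrary $\widehat\pi$, and run $\textsc{Trial}(v)$ with $v=(\ell+u)/2$.
\begin{itemize}
\item If it returns a policy, replace $\widehat\pi$ by that policy and set $\ell=v$.
\item If it rejects, set $u=v$.
\item If it is about to exceed $T/(8L)$ queries, abandon it and start it afresh.
\end{itemize}
Output $\widehat\pi$ after $\lceil\log_2(1/\alpha)\rceil$ completed trials or $8L$ attempts, whichever comes first. This uses at most $T$ queries.

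\begin{theorem}[Main upper bound]\label{thm:upper}
If $\Est(T,\delta)/T\le\lambda\le1$, then with probability at least $1-\delta$, Split-and-Test has risk at most $\omega_\lambda+3\sqrt\lambda$. Consequently, for every $T$, with $\overline\eps=\sqrt{3\Est(T,\delta)/T}$, one can ensure
\[
V^{\Mstar}-f^{\Mstar}(\widehat\pi)\ \le\ \dec_{\overline\eps}(\cM)+2\overline\eps
\]
with probability at least $1-\delta$.
\end{theorem}

Taking $\delta=1/T$ gives the upper bound in the informal theorem. The algorithm resets only to ancestors of its current state. A stack of $H$ checkpoints is therefore as useful as an unlimited archive, up to the gap between Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\subsection{Proof of Upper Bound (Theorem~\ref{thm:upper})}

We first analyze one trial without its query limit. Let $G_0$ be its initial set, and define
\[
K=\sum_{j=|G|+1}^{|G_0|}\frac1j,\qquad Z=\avg_{\phi\in G}z_\phi+(L+1)K,\qquad\Psi_h=(H+1-h)K+4Z.
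\]
Scores never exceed $L+1$, and $K\le\Lambda-1$. Hence
\begin{equation}\label{eq:range}
0\le\Psi_h\le(H+4L+4)\Lambda.
\end{equation}
Removing one hypothesis from a set of size $n$ increases $K$ by $1/n$. It decreases the average score by at most $(L+1)/n$, so it does not decrease $Z$. Thus line~\ref{line:score} increases $Z$ by at least $\avg_{\phi\in G}b^a_\phi(y)$, where $G$ is the set before the update.

For a call of a procedure, let $\inc(\cdot)$ be the change in a quantity during the call. Let $N$ count the discarded steps in the call and all its descendants. Expectations are conditional on everything before the call.

\begin{lemma}\label{lem:main}
Let $s$ be in layer $h$. Calls of \textsc{Step} and \textsc{Rollout} on $(s,\tau,\beta)$ terminate almost surely, and the following hold.
\begin{enumerate}
\item If \textsc{Step} starts with the set $G$, then $I=1$ implies $W^\pi(\tau,G)<\infty$, and
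\begin{equation}\label{eq:step}
\E\big[\inc(\Psi_h)+\beta I\,(R-W^\pi(\tau,G))\big]\ge\lambda\,\E N.
\end{equation}
The second term is zero when $I=0$.
\item For \textsc{Rollout}, let $G'$ be the surviving set at the start of its kept step, or the current set if $s$ is terminal. Then $W^\pi(\tau,G')<\infty$, and
\begin{equation}\label{eq:roll}
\E\big[\inc(\Psi_h)+\beta\,(R-W^\pi(\tau,G'))\big]\ge\lambda\,\E N.
\end{equation}
\item For \textsc{Rollout}, and for \textsc{Step} given $I=1$, the return $R$ lies in $[0,1]$. Its mean is the value in $\Mstar$ of following $\pi$ from state $s$ with history $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use backward induction on $h$. The claims for \textsc{Rollout} are immediate at $h=H+1$.

\emph{From \textsc{Rollout} in layer $h+1$ to \textsc{Step} in layer $h$.} Condition on the chosen action $a$, and put $w_a=W^\pi(\tau,a,G)$. Let $R',N',G'$ and $\inc'$ refer to the recursive call. By induction, $(y,G')$ is admissible, and
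\begin{equation}\label{eq:child}
\E\big[\inc'(\Psi_{h+1})+\rho_a\beta\,(R'-W^\pi(\tau ay,G'))\big]\ge\lambda\,\E N'.
\end{equation}
Each hypothesis in $G\setminus G'$ is removed during the step, and adds at least $1/|G|$ to $K$. Since $\Psi_h=\Psi_{h+1}+K$, we have on every sample path
\[
\inc(\Psi_h)\ge\inc'(\Psi_{h+1})+4\avg_{\phi\in G}b^a_\phi(y)+\avg_{\phi\in G}\one{\phi\notin G'}.
\]
Add the expectation of \eqref{eq:dual} to \eqref{eq:child}. The terms $W^\pi(\tau ay,G')$ cancel, and we get
\[
\E\big[\inc(\Psi_h)+\rho_a\beta\,(R-w_a)\big]\ge\lambda\,(1-\rho_a+\E N').
\]
Given $a$, the coin $I$ is independent of the rest of the step, and $N=1-I+N'$. We may therefore replace $\rho_a$ by $I$. Averaging over $a$ gives
\[
\E[\inc(\Psi_h)+\beta I(R-w_a)]\ge\lambda\,\E N.
\]
If some action has $\rho_a=0$, then $I=0$ surely, and this is \eqref{eq:step}. Otherwise all $w_a$ are finite, so $W^\pi(\tau,G)$ is finite. The law of $a$ given $I=1$ is then $\pi(\cdot\mid\tau)$. Hence $\E[Iw_a]=\E[I]\,W^\pi(\tau,G)$, which proves \eqref{eq:step}. The same fact about $a$, together with the induction hypothesis, proves item 3 for \textsc{Step}.

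\emph{From \textsc{Step} to \textsc{Rollout} in layer $h$.} Sum \eqref{eq:step} over those of the first $m$ steps that are executed. At most one of them is kept. By \eqref{eq:range}, the expected number of discarded steps is bounded uniformly in $m$. So the loop terminates almost surely. Letting $m\to\infty$ gives \eqref{eq:roll}, by bounded convergence on the left and monotone convergence on the right. Whichever step is kept, its return has the required conditional mean, which gives item 3.
\end{proof}

\begin{lemma}\label{lem:cost}
For $v\in[0,1]$, $\textsc{Trial}(v)$ makes at most $H(H+10L)\Lambda/\lambda$ queries in expectation.
\end{lemma}

\begin{proof}
At the start of each step at $s_1$, Lemma~\ref{lem:policy} gives $W^{\pi_G}(x_1,G)\ge v-\omega_\lambda$. Apply \eqref{eq:step} with $\beta=\alpha$, and use $\alpha^2=\lambda$. Each iteration of the while loop satisfies
\[
\E[\inc(\Psi_1)+\alpha\inc(X)]\ge\lambda\,\E[I+N].
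\]
We always have $X\le L/\alpha+3$. Let $S$ be the number of kept steps in layer $1$ plus the number of discarded steps in all layers. Summing over iterations, and using \eqref{eq:range} and monotone convergence, gives
\[
\lambda\,\E S\le(H+4L+4)\Lambda+L+3\le(H+10L)\Lambda.
\]
Each step in a layer $h<H$ produces exactly one kept step in layer $h+1$. Every layer therefore contains at most $S$ steps, and each step makes one query.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\phi^\star$ with $\Mstar\in\cM_{\phi^\star}$. We bound the probabilities of three bad events.

\emph{The true hypothesis is removed.} Let $b_t$ be the realized bet against $\phi^\star$ at query $t$, with $b_t=0$ if $\phi^\star\notin G$. The bet is chosen before the outcome, so $\E[e^{b_t}\mid\text{past}]\le1$. Removal requires some block of consecutive $b_t$ to sum to at least $L$. By Ville's inequality and a union bound over the start of the block, this has probability at most $Te^{-L}$. Outside this event, $\textsc{Trial}(v)$ rejects only if $v>V^{\Mstar}$.

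\emph{A trial returns a poor policy.} Let $\pi_1,\pi_2,\dots$ be the policies recorded in an attempt, and let $R_1,R_2,\dots$ be their returns. By item 3 of Lemma~\ref{lem:main} and Hoeffding's lemma,
\[
\exp\Big(8\alpha\sum_{i\le k}\big(R_i-f^{\Mstar}(\pi_i)-\alpha\big)\Big)
\]
is a supermartingale. The sum therefore stays below $L/\alpha$ in all attempts, except with probability $8Le^{-8L}\le e^{-L}$. When a policy is returned after $k$ records, we have $\sum_{i\le k}(R_i-v+\omega_\lambda+\alpha)\ge L/\alpha$. Subtracting the two inequalities gives
\[
\frac1k\sum_{i\le k}f^{\Mstar}(\pi_i)\ge v-\omega_\lambda-2\alpha.
\]

\emph{The bisection does not finish.} By Lemma~\ref{lem:cost} and the choice of $\lambda$, a trial has expected length at most $T/(16L)$. So each attempt is completed with conditional probability at least $1/2$. Since $\lambda\ge1/T$, at most $L$ completions are needed. By Hoeffding's inequality, $8L$ attempts fail to supply them with probability at most $e^{-L}$.

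The three probabilities sum to at most $(T+2)e^{-L}\le\delta$. Outside these events, the bisection maintains $V^{\Mstar}\le u$ and $f^{\Mstar}(\widehat\pi)\ge\ell-\omega_\lambda-2\alpha$. It ends with $u-\ell\le\alpha$, so the risk is at most $\omega_\lambda+3\alpha$.

For the second claim, take $\lambda=\Est(T,\delta)/T$ and apply Lemma~\ref{lem:decoy}. If this value exceeds $1$, the claim is trivial.
\end{proof}

\section{Reset DEC: Structural Properties}\label{sec:structure}

\subsection{Role of Tags}

\begin{proposition}\label{prop:tags}
$\Risk(\cM,T)$ is unchanged if the learner and its output policy may read tags.
\end{proposition}

\begin{proof}
Let $\mathsf A$ be a learner that reads tags and has worst-case expected risk $\Delta$. Let $\mathsf A_n$ run $\mathsf A$, but show it independent uniform tags from $\{0,\dots,n-1\}$, both in training and in deployment. Ties between checkpoints with the same displayed state are broken arbitrarily. The learner $\mathsf A_n$ does not read the true tags.

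Fix $M\in\cM_\phi$. After changing it at unreachable states, we may assume that its transitions produce only tags below some $m$. Let $m$ divide $n$. Choose a uniformly random map $\sigma:\{0,\dots,n-1\}\to\{0,\dots,m-1\}$ with fibers of equal size, and extend it by zero. Define $M_\sigma$ by letting each noninitial state $(x,i)$ behave like $(x,\sigma(i))$ in $M$, and replacing every next tag $\xi'$ by a uniform element of its fiber in $\{0,\dots,n-1\}$. Then $M_\sigma\in\cM_\phi$.

Training and one test episode reveal $k=T+H$ tags. Average over $\sigma$, and condition on all earlier draws and on the current reward, feature and $\xi'$. The displayed tag repeats an earlier one with probability at most $km/n$. Otherwise, by symmetry, it is uniform among unused tags. This experiment is thus within total variation $O(k^2m/n)$ of running $\mathsf A_n$ on $M$. Hence $\mathsf A_n$ has expected risk at most $\Delta+O(k^2m/n)$ on $M$.

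Learners that do not read tags are mixtures of finitely many deterministic learners. So $(\mathsf A_{n!})_n$ has a convergent subsequence. Its limit has expected risk at most $\Delta$ on every $M\in\cM$.
\end{proof}

\subsection{An Explicit Criterion}

Let $\cM^0\subseteq\cM$ consist of the MDPs that use only tag $0$. This is the realizable class on the fixed state space $\bigcup_h\cX_h$. The following recursion characterizes polynomial learnability for both $\cM^0$ and $\cM$.

Fix a nonempty $G\subseteq\Phi$ and $\eta\in(0,1]$. Terminal features are \emph{safe}, with $U=0$. Working backward, define
\[
\mathcal P(x,a)=\Big\{P\in\Delta(\cY(x,a)):\ \avg_{\phi\in G}\Hel\big(P,C_\phi(x,a)\big)+P(x'\text{ is unsafe})\le\eta\Big\}.
\]
Call $x$ safe if $\mathcal P(x,a)$ is nonempty for every $a$. In that case, set
\begin{equation}\label{eq:U}
U(x,a)=\min_{P\in\mathcal P(x,a)}\E_P[r+U(x')],\qquad U(x)=\max_aU(x,a).
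\end{equation}
For unsafe $x$, set $U(x)=0$. Finally, let
\[
\Gamma_\eta=\max_{G:\ x_1\text{ is safe}}\Big(\min_{\phi\in G}v_\phi-U(x_1)\Big)_+.
\]
The maximum is over a nonempty family, because every feature is safe when $G$ is a singleton.

\begin{theorem}\label{thm:explicit}
Let $\eta\in(0,1]$.
\begin{enumerate}
\item If $T\le1/(900\eta)$, then $\Risk(\cM^0,T)\ge\frac18(\Gamma_\eta-H\eta)-\sqrt{H/T}$.
\item If $T\ge16H\,\Est(T,\delta)/\eta^2$, then Split-and-Test with $\lambda=\eta^2/(16H)$ has risk at most $\Gamma_\eta+H\eta$ with probability at least $1-\delta$, for every $\Mstar\in\cM$.
\end{enumerate}
In particular, if $T\ge H/\Delta^2$ queries give expected risk $\Delta$ on $\cM^0$, then $\widetilde O(H^3T^2\log(e|\Phi|))$ queries give risk $O(\Delta)$ on all of $\cM$.
\end{theorem}

\begin{proof}
\emph{Part 1.} We may assume that $\Gamma_\eta-H\eta\ge7\sqrt{H/T}$. Take a maximizing $G$. Let $\Mbar$ use only tag $0$, with the minimizers in \eqref{eq:U} at safe features and arbitrary laws elsewhere. Each step leaves the safe set with probability at most $\eta$, so backward induction gives $V^{\Mbar}\le U(x_1)+H\eta$. For $\phi\in G$, obtain $M_\phi\in\cM^0$ by projecting each transition of $\Mbar$ onto $C_\phi(x,a)$.

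Stop the extended experiment when it first sees an unsafe feature. Under $\Mbar$, this happens with probability at most $2T\eta$. By Lemma~\ref{lem:chain} and averaging over $G$, there is a $\phi\in G$ for which the stopped laws under $\Mbar$ and $M_\phi$ have squared Hellinger distance at most $36T\eta$. The full laws are then within total variation $6\sqrt{T\eta}+2T\eta\le1/4$. Apply Lemma~\ref{lem:test}.

\emph{Part 2.} Take a decoy with root set $G$, and run the recursion for this $G$. Put $\theta=\eta/(4H)$. Call a reachable state $s$ in layer $h$ \emph{good} if $|G\setminus G(s)|\le(h-1)\theta|G|$. At a good nonterminal state, every action satisfies
\[
\avg_{\phi\in G}\Hel\big(\Mbar^\flat(s,a),C_\phi(x,a)\big)\le\lambda+2H\theta\le\tfrac34\eta.
\]
By Markov's inequality, the next state fails to be good with probability at most $\lambda/\theta=\eta/4$. Backward induction now shows that good states have safe features, and that their transitions lie in $\mathcal P(x,a)$.

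The root is good. A second backward induction shows that the policy that is greedy for $U$ has value at least $U(x_1)-H\eta/4$ in the decoy. Hence $\omega_\lambda\le\Gamma_\eta+H\eta/4$. Since $3\sqrt\lambda\le3\eta/4$, Theorem~\ref{thm:upper} gives the claim.

For the last statement, combine the two parts with $\eta=1/(900T)$.
\end{proof}

\subsection{Role of the Estimation Term}

Each hypothesis constrains each transition separately. Bellman completeness does not have this form. Recall that it requires the Bellman backup of every function in $\cQ_{h+1}$ to lie in $\cQ_h$. Under this stronger assumption, the DEC and $\log|\cQ|$ no longer control the sample complexity.

\begin{proposition}\label{prop:complete}
For every $n\ge2$, there is a class $\cQ=\cQ_1\times\cQ_2$ of size $n^2$ whose Bellman-complete MDPs form a class $\cM$ with
\[
\dec_\eps(\cM)\le\eps^2\quad\text{for all }\eps\le\tfrac12,\qquad\text{yet}\qquad\Risk(\cM,T)\ge1-\frac{T+1}n.
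\]
\end{proposition}

\begin{proof}
Take $H=2$ and $\cA=\cX_2=\{1,\dots,n\}$. The outcome sets fix the rewards: feature $1$ in layer $2$ pays $1$, and all other rewards are zero. Let $\cQ_2$ consist of the indicators of single features, and $\cQ_1$ of the indicators of single actions. Completeness holds exactly when the root sends each action $a$ to the feature $\sigma(a)$, for some permutation $\sigma$.

Training and one test episode try at most $T+1$ root actions. For a uniformly random $\sigma$, they find feature $1$ with probability at most $(T+1)/n$. This proves the bound on the risk.

Now fix $\Mbar$, and let $P_a$ be its law of the next feature after root action $a$. The model given by $\sigma$ has squared Hellinger distance at least $2-2\sqrt{P_a(\sigma(a))}$ from $\Mbar$ at $(s_1,a)$. This exceeds $1/2$ unless $P_a(\sigma(a))>1/2$. There are three cases.
\begin{itemize}
\item If some $P_a$ has no atom of mass above $1/2$, put $q$ on $(s_1,a)$. No model is feasible.
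\item If two actions have the same such atom, make $q$ uniform on them. Again no model is feasible.
\item Otherwise these atoms define a permutation. Put $q$ on the action $a$ whose atom is feature $1$. Any feasible model has $\sigma(a)=1$, and its feasibility forces $P_a(1)\ge1-\eps^2$. The objective in \eqref{eq:dec} is then at most $\eps^2$.\qedhere
\end{itemize}
\end{proof}

Any guarantee of the form in Theorem~\ref{thm:upper} must therefore have an estimation term $\Omega(n)$ for this class, although $\log|\cQ|=2\log n$. The class does satisfy Assumption~\ref{ass:real} with one hypothesis per permutation. So the example also shows that the factor $\log|\Phi|$ cannot be improved in general by more than $O(\log\log|\Phi|)$.

\section{Improvement over Prior Work}\label{sec:prior}

\paragraph{Decision-Estimation Coefficients.}
The upper bounds of \citet{foster21} and \citet{fgh} pay for estimating the model. \citet{chen24} reduce the resulting gap to a polynomial one for convex model classes, but classes of MDPs are generally not convex at the level of trajectories. \citet{foster22} obtain model-free upper bounds through optimistic estimation.

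The closest results on estimation are those of \citet{liu25}, \citet{chenrakhlin25} and \citet{appel25}. They pay for the number of \emph{sets} of models, and allow an adversary to move within a set. In particular, \citet{liu25} obtain a $\log|\cQ|$ term together with the DEC of a convexified class. These works do not treat resets, or give a matching lower bound for a fixed $Q^\star$-realizable MDP. \citet{liu26} develop a DEC for offline learning with $Q^\star$-approximation. To our knowledge, Theorems~\ref{thm:lower} and~\ref{thm:upper} are new even for finite model classes.

\paragraph{Learning with resets.}
Earlier guarantees rest on particular structure. Examples are a linear $Q^\star$ with a gap \citep{li21}, a linear $V^\star$ with few actions \citep{weisz21b}, and coverability \citep{mhammedi24}. The closest analogue of our characterization is due to \citet{jia23}, who show that spanning capacity governs agnostic learning of a policy class with a simulator. Our bounds match for each value function class separately.

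They do not subsume all of the earlier results. Coverability couples different transitions, and $V^\star$-realizability without a policy class gives a nonconvex constraint, so neither is covered by Assumption~\ref{ass:real}. Our algorithm is not computationally efficient. We also do not know whether the factor $H^2$, or the square in Theorem~\ref{thm:explicit}, is optimal.

\subsection{Additional Related Work}

Several ingredients have earlier sources. The recursions \eqref{eq:W} and \eqref{eq:U} are forms of robust dynamic programming \citep{iyengar05}. Hellinger tests against convex sets are classical \citep{lecam86}, and \citet{appel25} use them as bets in decision making. Choosing the bets by a minimax argument follows exploration by optimization \citep{lattimore20}. The scores are the CUSUM statistics of \citet{page54}. Repeating transitions to reach rare states is the splitting method of \citet{kahn51}, and \citet{mhammedi24} use recursive search with resets. Hiding states behind random labels is a standard device in lower bounds \citep{foster22offline}.

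The new elements are the reachability constraint in \eqref{eq:dec}, its connection to abandoned hypotheses, and the use of the dual variable $\rho$ as a splitting rule.

\section{Additional Example}\label{sec:example}

We illustrate how to evaluate the criterion. Suppose that in each layer the functions in $\cQ$ span a space of dimension at most $d$. Suppose also that each $Q\in\cQ$ has a unique best action at every feature, with margin at least $g$. We claim that
\[
\Gamma_\eta\le4H\sqrt\eta\qquad\text{whenever}\qquad\sqrt\eta\le\frac{g}{8(d+1)H^2}.
\]
By Theorem~\ref{thm:explicit}, $\mathrm{poly}(d,H,1/g,1/\Delta,\log|\cQ|)$ queries then suffice for risk $\Delta$. For such classes, this recovers the conclusion of \citet{li21} with a larger polynomial.

To prove the claim, fix $G$ for which $x_1$ is safe. For safe $x$, let $P$ be the minimizer in \eqref{eq:U}, and put
\[
e_Q(x,a)=Q(x,a)-\E_P\big[r+V_Q(x')\one{x'\text{ is safe}}\big].
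\]
Since $r+V_Q(x')\in[0,1]$, we have $|e_Q(x,a)|\le D_{\mathsf H}(P,C_Q(x,a))+\eta$. Hence $\avg_{Q\in G}|e_Q(x,a)|\le2\sqrt\eta$.

Let $G_h$ consist of those $Q\in G$ with $|Q-U|<g/2$ at all safe pairs in layers $h,\dots,H$, so that $G_{H+1}=G$. At safe features in these layers, such a $Q$ has the same greedy action as $U$. Unrolling along the greedy policy of $U$ gives, at each safe pair in layer $h$,
\[
\avg_{Q\in G}\one{Q\in G_{h+1}}\,|Q(x,a)-U(x,a)|\le2H\sqrt\eta.
\]
On these pairs, the functions $Q-U$ lie in a space of dimension at most $d+1$. Choose at most $d+1$ pairs whose evaluation functionals form a basis of maximum determinant. By Cramer's rule, the supremum norm of any function in the space is at most the sum of its absolute values at the chosen pairs. Markov's inequality therefore gives
\[
\frac{|G_{h+1}\setminus G_h|}{|G|}\le\frac{4(d+1)H\sqrt\eta}{g}\le\frac1{2H}.
\]
Thus $|G_1|\ge|G|/2$. Averaging over $G_1$ at the greedy root action yields a $Q\in G$ with $v_Q-U(x_1)\le4H\sqrt\eta$, as claimed.

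\appendix
\section{Technical Lemmas}\label{app}

The first lemma is known up to the value of the constant \citep{jayram09}. We include a short proof.

\begin{lemma}\label{lem:chain}
Let $P$ and $P'$ be laws of a discrete sequence $(Y_1,\dots,Y_n)$, specified by conditional kernels. Let $d_i$ be the squared Hellinger distance between the two kernels for $Y_i$ given the past. Then
\[
\Hel(P,P')\le18\,\E_P\sum_id_i.
\]
For randomized learners, the bound follows by conditioning on the random seed.
\end{lemma}

\begin{proof}
Work under $P$, and put $u_i=\sqrt{P'(Y_i\mid Y_{<i})/P(Y_i\mid Y_{<i})}-1$. Given the past, $u_i$ has mean $-d_i/2$ and second moment at most $d_i$. Let $D=\E\sum_id_i$ and $S=\sum_i(u_i+d_i/2)$. Then $\E S=0$ and $\E S^2\le D$. We claim that, pointwise,
\[
\prod_i(1+u_i)\ge1+S-\frac{S^2}4-\frac12\sum_id_i-8\sum_iu_i^2.
\]
If all $u_i\ge-1/2$, this follows from $t\ge1+\log t$ and $\log(1+u)\ge u-u^2$. Otherwise the right-hand side is negative, because $1+S-S^2/4\le2$.

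The left-hand side has expectation $1-\Hel(P,P')/2$. The right-hand side has expectation at least $1-9D$.
\end{proof}

\begin{lemma}\label{lem:bet}
Let $\cY$ be finite, let $C\subseteq\Delta(\cY)$ be nonempty, closed and convex, and let $P\in\Delta(\cY)$. Some bet $b$ against $C$ satisfies $4\,\E_Pb\ge\Hel(P,C)$.
\end{lemma}

\begin{proof}
For $u:\cY\to[-\frac12,\frac12]$ and $P'\in C$, put $F(u,P')=\E_Pu-\E_{P'}(e^u-1)$. This is concave in $u$ and linear in $P'$. Given $P'$, choose $u=(P-P')/(2(P+P'))$, with $0/0=0$. Since $e^u-1\le u+u^2$,
\[
F(u,P')\ge\frac14\sum_y\frac{(P(y)-P'(y))^2}{P(y)+P'(y)}\ge\frac14\Hel(P,P').
\]
By the minimax theorem, a single $u$ satisfies $F(u,P')\ge\Hel(P,C)/4$ for all $P'\in C$. Let $c=\max_{P'\in C}\E_{P'}e^u$ and $b=u-\log c$. Then $b$ takes values in $[-1,1]$ and is a bet against $C$. Finally,
\[
\E_Pb\ge\E_Pu-(c-1)\ge\Hel(P,C)/4.\qedhere
\]
\end{proof}

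\end{document}
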